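\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}

\newcommand{\enum}{\textsc{EnumGreedy}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\tilde{\varphi}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{A Tight Bounding Function for Submodular Maximization\\ with a Redundant Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For monotone submodular maximization under a knapsack constraint, Kulik, Schwartz and Shachnai lower bound the value of the greedy heuristic by a function $h$, computed from the values of a chain of subsets of the optimum. We determine how far this bound can be raised when these values are guaranteed for uniformly random subsets of the optimum. For every fixed concave profile of values we construct a second bounding function $H$, and show that, up to any fixed $\eps>0$:
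$(1)$ no algorithm with subexponentially many value queries guarantees more than $H$, even for unit weights;
$(2)$ a randomized polynomial time algorithm attains $H$;
$(3)$ greedy with partial enumeration guarantees no more than $h$.
For example, if a random quarter of the optimum retains two thirds of its value, then the best possible ratio is about $0.784$, while greedy is limited to about $0.744$.
\end{abstract}

\section{Introduction}

Submodular functions model objectives in which an element contributes less as the solution grows. For a function $f:2^E\to\R_{\geq0}$, write $f_A(e)=f(A\cup\{e\})-f(A)$. Then $f$ is \emph{monotone} and \emph{submodular} if $f_A(e)\geq f_B(e)\geq 0$ whenever $A\subseteq B\subseteq E$ and $e\in E$. In \emph{monotone submodular maximization with a knapsack constraint} (MSK) we are given a value oracle for such a function on $n$ elements, positive integer weights $w(e)$ and an integer capacity $W$. We seek a set $S$ of largest value among the \emph{feasible} sets, namely, those with $w(S)=\sum_{e\in S}w(e)\leq W$.

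The greedy heuristic repeatedly adds, among the elements which still fit, one of largest density $f_A(e)/w(e)$. For unit weights it is a $(1-e^{-1})$-approximation~\cite{NWF78}, and no larger constant is possible with polynomially many queries~\cite{NW78}. Let $\enum_\kappa$ be the algorithm which greedily extends every feasible set of at most $\kappa$ elements and keeps the best outcome. Sviridenko~\cite{Sv04} proved that $\enum_3$ attains $1-e^{-1}$ for arbitrary weights.

Kulik, Schwartz and Shachnai~\cite{KSS21} gave a sharper analysis of greedy. They split a solution $X$ into blocks of non-increasing marginal density, and derive from the values and weights of the prefixes a piecewise exponential \emph{bounding function} $h$. Greedy stays above $h$ for as long as all elements of $X$ fit. They deduced that $\enum_2$ suffices, as did Feldman, Nutov and Shoham~\cite{FNS20}, and that the better of greedy and a single element has ratio at most $0.42945$. Both applications have since been improved. Jiang et al.~\cite{JCZYC26} attain $1-e^{-1}$ with $O(n^2)$ queries, and Baliga, Xie and Byju~\cite{BXB26} found the exact value of the second ratio.

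In this paper we ask how far the bounding function itself can be raised. The closest earlier result is due to Rubinstein and Zhao~\cite{RZ21}, who proved that, for unit weights, greedy is asymptotically optimal for every distribution of the capacity. Their hard instances, weighted sums of disjoint copies of the classical ones, show that no efficient algorithm improves on $h$ if all that is known is the values of \emph{one} chain of subsets. In those instances a small part of $X$ is valuable because some elements are better than others. However, a small part may also be valuable because $X$ is redundant, and then a \emph{typical} part is valuable. We show that in this case $h$ is not the limit, and we find the limit.

A \emph{profile} is a continuous, concave and non-decreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. For $u>0$, an MSK instance is a \emph{$(\varphi,u)$-instance} with \emph{witness} $X\neq\emptyset$ if $u\cdot w(X)\leq W$ and
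\begin{equation}\label{eq:promise}
\binom{|X|}{i}^{-1}\sum_{Y\subseteq X,~|Y|=i}f(Y)~\geq~\varphi\left(\frac{i}{|X|}\right)\cdot f(X)\qquad\text{for all }0\leq i\leq|X|.
\end{equation}
The witness is not part of the input. The main case is $u=1$ with $X$ an optimal solution. Every set satisfies \eqref{eq:promise} with $\varphi(x)=\min\{x,1\}$.

In Section~\ref{sec:functions} we associate two functions with each profile. The first, $h_\varphi$, is the bounding function of~\cite{KSS21} for a chain whose values follow $\varphi$. The second, $H_\varphi$, is new. Our main result is that $H_\varphi$ limits every algorithm, and that this limit is attained.

\begin{thm}\label{thm:hard}
For every profile $\varphi$ and $u,\eps>0$ there is $c>0$ such that the following holds for infinitely many $n$. For every randomized algorithm which makes at most $e^{cn}$ value queries, there is a $(\varphi,u)$-instance with $n$ elements, unit weights and a witness $X$ with $f(X)=f(E)=1$, on which the expected value of the output is at most $H_\varphi(u)+\eps$.
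\end{thm}

\begin{thm}\label{thm:alg}
For every fixed profile $\varphi$ and $u,\eps>0$ there is a randomized polynomial time algorithm which, given a $(\varphi,u)$-instance with witness $X$, returns a feasible set of expected value at least $(H_\varphi(u)-\eps)f(X)$, provided that $u\geq1$ or that all weights are $1$. For $u=1$, a single algorithm, depending only on $\eps$, does so for all profiles.
\end{thm}

Thus, $H_\varphi(1)$ is the approximation threshold, in the value oracle model, of MSK instances whose optimum satisfies \eqref{eq:promise}. The proofs are given in Sections~\ref{sec:alg} and~\ref{sec:hard}. In Section~\ref{sec:greedy} we show that greedy cannot use the additional information, even with an enumeration of exponential length.

\begin{thm}\label{thm:greedy}
For every profile $\varphi$ and $u,\eps>0$ there are $c>0$ and arbitrarily large $(\varphi,u)$-instances, with unit weights and a witness $X$ with $f(X)=f(E)=1$, on which $\enum_\kappa$ returns value at most $h_\varphi(u)+\eps$ for every $\kappa\leq cn$ and every tie-breaking rule.
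\end{thm}

In the instances of Theorems~\ref{thm:hard} and~\ref{thm:greedy}, subsets of $X$ of equal size have equal value. Both upper bounds therefore hold even if \eqref{eq:promise} is required of every subset, rather than on average. In Section~\ref{sec:gap} we compare the two functions.

\begin{thm}\label{thm:gap}
The bounding functions satisfy the following.
\begin{enumerate}
\item For every profile $\varphi$ and $u>0$, $~h_\varphi(u)\leq H_\varphi(u)\leq h_\varphi\left((1+\ln4)\cdot u\right)$. The constant $1+\ln 4\approx2.39$ cannot be replaced by one smaller than $2$.
\item If $\varphi$ has finitely many linear pieces and at least two distinct positive slopes, then $H_\varphi(u)>h_\varphi(u)$ for all $u>0$. The ratio $\frac{1-h_\varphi(1)}{1-H_\varphi(1)}$ is unbounded over such profiles.
\item If $\varphi(x)=x^\alpha$ on $[0,1]$, where $0<\alpha<1$, then for $0<u\leq1-\alpha$,
$$h_\varphi(u)=(1-\alpha)^{1-\alpha}u^\alpha\qquad\text{and}\qquad(2-\alpha)^{-\alpha}u^\alpha-u\leq H_\varphi(u)\leq(2-\alpha)^{-\alpha}u^\alpha.$$
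\end{enumerate}
\end{thm}

For instance, the profile which interpolates $(0,0)$, $(\frac14,\frac23)$ and $(1,1)$ has $h_\varphi(1)<0.745$ and $H_\varphi(1)>0.783$.

The source of the gap is as follows. The analysis of greedy compares the current solution $A$ with a subset $Y\subseteq X$ through the inequality $f(A\cup Y)\geq f(Y)$. Along a run of greedy this can be an equality for a long time, and become strict only later. Suppose instead that $A$ is sampled with intensity $t$ from a fixed fractional solution. Then $\E[f(A\cup Y)]$ is concave in $t$, so if it ever grows, it grows from the start. For a random $Y$ it is also concave in $|Y|$. The function $H_\varphi$ is the best bound implied by these two concavity properties, and the extremal case turns out to be submodular, which yields the hard instance.

We note that our proofs use several known tools. The hard instance hides a planted set as in~\cite{NW78,Vo13}. The algorithm follows the non-oblivious approach of Filmus and Ward~\cite{FW14}, in the continuous form of~\cite{MFK21,ZDCHY22}, where gradients along a ray are averaged with weight $e^{t-1}$ for $t\in[0,1]$. The new ingredients are the extremal function and a weight which matches it. The instance for greedy adapts the interval construction of~\cite{KSS21}. Ratios above $1-e^{-1}$ are also known under bounded curvature~\cite{SVW17} and sharpness~\cite{PST20}. Unlike \eqref{eq:promise}, these assumptions involve values of sets which are not contained in the optimum.

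\section{The Bounding Functions}\label{sec:functions}

We first recall $h_\varphi$ in a convenient form. Given a profile $\varphi$, let
$$\psi(v)=\sup_{0<x\leq1}\frac{\varphi(x)-v}{x},\qquad\tau(v)=\int_0^v\frac{ds}{\psi(s)},\qquad h_\varphi=\tau^{-1}.$$
On $(0,1]$ the function $\psi$ is finite, convex and non-increasing, with $\psi(v)\geq1-v$ and $\psi(1)=0$. Hence $\tau$ maps $[0,1)$ onto $[0,\infty)$, and $h_\varphi$ is the concave solution of $h'=\psi(h)$, $h(0)=0$. If two profiles satisfy $\varphi\leq\tp+\eta$, then $\psi(v+\eta)\leq\tilde\psi(v)$, and so $\tau(v+\eta)\geq\tilde\tau(v)$ for $v<1-\eta$. It follows that
\begin{equation}\label{eq:hlip}
|h_\varphi(u)-h_{\tp}(u)|\leq\|\varphi-\tp\|_\infty.
\end{equation}

We say that $\varphi$ is \emph{simple} if it has finitely many linear pieces. In this case there are $0=\theta_0<\theta_1<\ldots<\theta_k\leq1$ and $r_1>\ldots>r_k>r_{k+1}=0$ such that $\varphi$ has slope $r_j$ on $[\theta_{j-1},\theta_j]$, and $\varphi(\theta_k)=1$. Let $a_j=\varphi(\theta_j)-r_{j+1}\theta_j$ be the intercepts of the pieces. Then $a_0=0$, $a_k=1$ and $a_j-a_{j-1}=\theta_j(r_j-r_{j+1})$.

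For $a_{j-1}\leq v\leq a_j$, the line through $(0,v)$ and $(\theta_j,\varphi(\theta_j))$ supports $\varphi$, so $\psi(v)=(\varphi(\theta_j)-v)/\theta_j$. Thus $h_\varphi$ is the bounding function of~\cite{KSS21} for prefixes of weight $\theta_j$ and value $\varphi(\theta_j)$. Setting $\theta(v)=\theta_j$ for $a_{j-1}\leq v<a_j$, we have
\begin{equation}\label{eq:simple}
\psi(a_j)=r_{j+1},\qquad\psi(v)=\int_v^1\frac{ds}{\theta(s)},\qquad\varphi(x)=\int_0^1\min\left\{1,\frac{x}{\theta(v)}\right\}dv.
\end{equation}

On its $j$-th piece, the first derivative of $h_\varphi$ decays at rate $1/\theta_j$. In the new function it is the second derivative which does so. We write $[k]=\{1,\ldots,k\}$.

\begin{defn}\label{def:H}
A \emph{kernel} of a simple profile $\varphi$ is a continuous function $m:[0,\infty)\to(0,\infty)$, together with points $0=T_0<T_1<\ldots<T_{k-1}<T_k=\infty$, such that for every $j\in[k]$,
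$$m'=-\frac{m}{\theta_j}~\text{ on }(T_{j-1},T_j)\qquad\text{and}\qquad\int_0^{T_j}s\,m(s)\,ds=a_j.$$
The \emph{second bounding function} of $\varphi$ is $H_\varphi(u)=\int_0^\infty\min\{u,s\}\,m(s)\,ds$.
\end{defn}

We show below that $H_\varphi$ does not depend on the choice of the kernel. For $\varphi(x)=\min\{x,1\}$ we get $m(s)=e^{-s}$ and $H_\varphi(u)=1-e^{-u}$.

\begin{lemma}
Every simple profile has a kernel.
\end{lemma}
\begin{proof}
For $c>0$, let $m_c$ start at $m_c(0)=c$ and decay at rate $1/\theta_1$. For $j\in[k-1]$, switch the rate to $1/\theta_{j+1}$ at the time $T_j(c)\in(0,\infty]$ at which $\int_0^t s\,m_c(s)\,ds$ reaches $a_j$. The map $c\mapsto T_j(c)$ is continuous, by induction on $j$. Indeed, the integral computed with only the first $j-1$ switches is continuous in $(c,t)$ and strictly increasing in $t$.

Hence $m_c(s)$ is continuous in $c$. Since $ce^{-s/\theta_1}\leq m_c(s)\leq ce^{-s/\theta_k}$, the value $\int_0^\infty s\,m_c(s)\,ds$ is continuous in $c$ and lies in $[c\theta_1^2,c\theta_k^2]$. It therefore equals $1$ for some $c$. For this $c$ all $k-1$ switches occur, because $a_{k-1}<1$.
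\end{proof}

Conversely, any $0<\theta_1<\ldots<\theta_k\leq1$ and $0<T_1<\ldots<T_{k-1}$ arise from a simple profile. To find it, scale $m$ so that $\int_0^\infty s\,m(s)\,ds=1$, read the values $a_j$ from Definition~\ref{def:H}, and read $\varphi$ from \eqref{eq:simple}.

Fix a kernel, and write $H=H_\varphi$, $M(t)=\int_t^\infty m(s)\,ds=H'(t)$ and $a(t)=\int_0^t s\,m(s)\,ds$. Then
\begin{equation}\label{eq:rho}
M(t)+t\,m(t)=\psi(a(t)),
\end{equation}
since both sides are continuous, tend to $0$ at infinity, and have derivative $-t\,m(t)/\theta_j$ on $(T_{j-1},T_j)$.

Let $T(z)=T_{j-1}$ for $\theta_{j-1}\leq z<\theta_j$, let $T(z)=\infty$ for $z\geq\theta_k$, and let $m(\infty)=0$. The \emph{extremal function} of $\varphi$ is
\begin{equation}\label{eq:Phi}
\Phi(t,x)=1-\int_x^\infty\!\!\int_t^\infty m\left(\max\{s,T(z)\}\right)ds\,dz,\qquad t,x\geq0.
\end{equation}
In the hard instance, $x$ will count the elements taken from $X$, and $t$ will count all other elements.

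\begin{lemma}\label{lem:Phi}
The extremal function has the following properties.
\begin{enumerate}
\item[(a)] Its right partial derivatives are non-negative, and each is non-increasing in both variables.
\item[(b)] $\Phi(0,x)=\varphi(x)$ for all $x$.
\item[(c)] $\Phi(t,x)\leq H(t)+xH'(t)$, with equality if $t\geq T_{j-1}$ and $x\leq\theta_j$ for some $j\in[k]$.
\item[(d)] $\Phi(\cdot,\theta_j)$ is affine on $[0,T_j]$ for $j\in[k-1]$, and $\Phi(\cdot,\theta_k)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The right partial derivatives are
$$\partial_t\Phi(t,x)=\int_x^\infty m(\max\{t,T(z)\})\,dz,\qquad\partial_x\Phi(t,x)=\int_t^\infty m(\max\{s,T(x)\})\,ds.$$
As $m$ is decreasing and $T$ is non-decreasing, (a) and (d) follow. For $\theta_{j-1}\leq x<\theta_j$, equations \eqref{eq:rho} and \eqref{eq:simple} give $\partial_x\Phi(0,x)=T_{j-1}m(T_{j-1})+M(T_{j-1})=r_j$. Together with $\Phi(0,\theta_k)=1$, this proves (b).

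For $T_{j-1}<t<T_j$ we have $\partial_t\Phi(t,0)=\theta_jm(t)+\sum_{i=j}^{k-1}(\theta_{i+1}-\theta_i)m(T_i)$, whose derivative is $-m(t)$. Since $\partial_t\Phi(\cdot,0)$ is continuous and tends to $0$, it equals $M$. Both $\Phi(t,0)$ and $H(t)$ tend to $1$, and so $\Phi(t,0)=H(t)$. Finally, $\partial_x\Phi(t,x)\leq M(t)$, with equality when $T(x)\leq t$. This proves (c).
\end{proof}

The next lemma takes the place of the differential comparison argument in~\cite{KSS21}. It states that $\Phi$ is the worst case among functions which are concave in each variable. Importantly, it needs the differential inequality only on average.

\begin{lemma}\label{lem:comparison}
Let $\varphi$ be a simple profile with a fixed kernel, let $u>0$ and $B=\max\{u,T_{k-1}\}$. There is a bounded, piecewise continuous $\omega:[0,B]\to\R_{\geq0}$, with positive integral, for which the following holds. Let $F:[0,B]\times[0,1]\to\R$ be concave in each variable and non-decreasing in the first, and let $V=F(\cdot,0)$ be continuously differentiable. Suppose that
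$$F(0,x)\geq\varphi(x)-\eta\qquad\text{and}\qquad F(t,x)\leq V(t)+x\cdot q(t)$$
for all $t$ and $x$, where $\eta\geq0$ and $q$ is continuous. Then
$$V(u)\geq H_\varphi(u)-\eta+\int_0^B\omega(t)\left(V'(t)-q(t)\right)dt.$$
\end{lemma}
We prove the lemma, and give a formula for $\omega$, in Appendix~\ref{sec:app}.

\begin{cor}\label{cor:mono}
Let $\varphi,\tp$ be simple profiles and $\lambda,\gamma,\eta\geq0$. If $\varphi(x)\leq\lambda\tp(x)+\gamma x+\eta$ on $[0,1]$, then $H_\varphi(u)\leq\lambda H_{\tp}(u)+\gamma u+\eta$ for all $u>0$.
\end{cor}
\begin{proof}
Use Lemma~\ref{lem:comparison} with $F(t,x)=\lambda\tilde\Phi(t,x)+\gamma(t+x)$ and $q=V'$, where $\tilde\Phi$ is the extremal function of $\tp$. The assumptions hold by Lemma~\ref{lem:Phi}.
\end{proof}

The corollary holds for any choice of kernels, so $H_\varphi$ is well defined. Taking $\lambda=0$ and a line which supports $\varphi$ at $u$ gives $H_\varphi(u)\leq\varphi(u)$. Taking $\lambda=1$ and $\gamma=0$ gives
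\begin{equation}\label{eq:Hlip}
|H_\varphi(u)-H_{\tp}(u)|\leq\|\varphi-\tp\|_\infty.
\end{equation}
Every profile $\varphi$ is a uniform limit of simple profiles, and we define $H_\varphi$ as the limit of their second bounding functions. Corollary~\ref{cor:mono} and \eqref{eq:Hlip} then hold for all profiles.

\section{A Gradient Based Algorithm}\label{sec:alg}

Fix a simple profile $\varphi$ and $u,\eps>0$, with $\eps<1$. Let $\omega$ be as in Lemma~\ref{lem:comparison}, and set $\Omega=\int_0^B\omega(t)\,dt$, $\kappa=\lceil r_1/\eps\rceil$ and $L=\lceil(\Omega n/\eps)^2\rceil$. Note that $r_1\geq1$. For a vector $y\geq0$, let $R(y)$ be a random set which contains each element $e$ independently with probability $1-\exp(-y_e)$.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\DontPrintSemicolon
\Input{An MSK instance $(E,f,w,W)$}
\For{every feasible $G\subseteq E$ with $|G|\leq\kappa$}{
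Let $E_G=\{e\in E\setminus G:~|G|\cdot f_G(e)\leq f(G)\}$ and $\mu=\max\left(\{0\}\cup\{f_G(e):e\in E_G\}\right)$.\;
If $\mu=0$, record $G$ and move to the next set.\;
Let $K=\{y\in[0,1]^{E_G}:~u\cdot\langle w,y\rangle\leq W-w(G)\}$ and $y^1=0$.\;
\For{$i=1,\ldots,L$}{
Draw $t$ with density $\omega/\Omega$, draw $R=R(ty^i)$, and set $g^i_e=f_{G\cup R}(e)$ for $e\in E_G$.\;
Let $y^{i+1}$ be the Euclidean projection of $y^i+g^i/(\mu\sqrt L)$ onto $K$.\;
}
Draw $i\in[L]$ uniformly, round $p=(1-\exp(-uy^i_e))_{e\in E_G}$ to a set $A$, and record $G\cup A$.\label{step:round}\;
}
Return the best recorded set.\;
\caption{\textsc{EnumGradient}}\label{alg:gradient}
\end{algorithm}

Step~\ref{step:round} of Algorithm~\ref{alg:gradient} uses randomized pipage rounding~\cite{AS04,CCPV11}. Initially $\langle w,p\rangle\leq W-w(G)$. While $p$ has two fractional coordinates $e,e'$, consider the line through $p$ in direction $\mathbf 1_e/w(e)-\mathbf 1_{e'}/w(e')$. Move $p$ to one of the two points where this line leaves the unit cube, with probabilities which preserve the mean. The weight $\langle w,p\rangle$ does not change. By submodularity, the multilinear extension of $f(G\cup\cdot)$ is convex along the line, so its expectation does not decrease.

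At the end, at most one coordinate is fractional, and we round it up if and only if the element fits. The resulting set is feasible, and this last step loses at most $\mu$. For unit weights the element always fits, and nothing is lost. Overall, the algorithm uses $n^{O(\kappa)}$ oracle calls and operations on real numbers.

\begin{lemma}\label{lem:alg}
Assume that $u\geq1$ or that all weights are $1$. Let $X\neq\emptyset$ satisfy $u\cdot w(X)\leq W$, and satisfy \eqref{eq:promise} with $\varphi-\eta$ in place of $\varphi$, for some $\eta\geq0$. Then the expected value returned by Algorithm~\ref{alg:gradient} is at least $(H_\varphi(u)-\eta-3\eps)f(X)$.
\end{lemma}
\begin{proof}
We may assume that $f(X)=1$. Let $N=|X|$, and suppose first that $N\leq\kappa$. If $X$ is feasible then it is enumerated. Otherwise, $u<1$, the weights are $1$, and $uN\leq W<N$. Some enumerated subset of $X$ of size $W$ then has value at least $\varphi(u)-\eta\geq H_\varphi(u)-\eta$. We may thus assume that $N>\kappa$, and we choose one iteration of the main loop as follows.

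\paragraph{Case 1: all weights are $1$.} Take $G=\emptyset$. All singletons are enumerated, so we may assume that $\mu\leq1$.

\paragraph{Case 2: otherwise.} Here $u\geq1$. Build $G$ by adding, $\kappa$ times, a new element of $X$ of largest marginal value. Then $f_G(e)\leq f(G)/\kappa$ for every $e\in X\setminus G$, and $\mu\leq1/\kappa\leq\eps$. Also, $u\cdot w(X\setminus G)\leq W-w(G)$.

\medskip
In both cases $X\setminus G\subseteq E_G$, the vector $z=\mathbf 1_{X\setminus G}$ is in $K$, $\mu\leq1$, and the rounding loses at most $\eps$. If $\mu=0$ then $f(G)\geq f(X)$, so assume that $\mu>0$.

Let $P(y)=\E[f(G\cup R(y))]$. Differentiating gives $\partial_eP(y)=\E[f_{G\cup R(y)}(e)]$. Let $\pi_1,\ldots,\pi_N$ be an independent, uniformly random order of $X$, and $Y_i=\{\pi_1,\ldots,\pi_i\}$. For a fixed $y\in K$, define
$$F(t,i/N)=\E\left[f(G\cup R(ty)\cup Y_i)\right],$$
and extend $F$ by linear interpolation in the second variable. We verify the assumptions of Lemma~\ref{lem:comparison}.

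The derivative of $F(t,i/N)$ in $t$ is $\sum_ey_e\E[f_{G\cup R(ty)\cup Y_i}(e)]$, which is non-negative and non-increasing in $t$. Next, with $S=G\cup R(ty)$, submodularity and symmetry give
$$\E[f_{S\cup Y_i}(\pi_{i+1})]\leq\E[f_{S\cup Y_{i-1}}(\pi_{i+1})]=\E[f_{S\cup Y_{i-1}}(\pi_i)].$$
Hence $F(t,\cdot)$ is concave, and its slope at $0$ is $q(t)=\sum_{e\in X}\E[f_S(e)]=\langle\nabla P(ty),z\rangle$. Finally,
$$F(0,x)\geq\varphi(\lfloor xN\rfloor/N)-\eta\geq\varphi(x)-r_1/N-\eta\geq\varphi(x)-\eta-\eps.$$
Since $V(t)=P(ty)$, Lemma~\ref{lem:comparison} shows that for every $y\in K$,
\begin{equation}\label{eq:stationary}
P(uy)\geq H_\varphi(u)-\eta-\eps-\int_0^B\omega(t)\,\langle\nabla P(ty),z-y\rangle\,dt.
\end{equation}

For $y=y^i$, the integral equals $\Omega\cdot\E[\langle g^i,z-y^i\rangle\mid y^i]$. We bound its average by the argument of Zinkevich~\cite{Zi03}. Projection onto $K$ does not increase the distance to $z$, and $\|g^i\|^2\leq n\mu^2$. Therefore,
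$$\|y^{i+1}-z\|^2\leq\|y^i-z\|^2-\frac{2}{\mu\sqrt L}\langle g^i,z-y^i\rangle+\frac nL.$$
Summing over $i$ and using $\|y^1-z\|^2\leq n$, we get $\frac1L\sum_i\langle g^i,z-y^i\rangle\leq n\mu/\sqrt L\leq\eps/\Omega$. By \eqref{eq:stationary}, the index drawn in Step~\ref{step:round} satisfies $\E[P(uy^i)]\geq H_\varphi(u)-\eta-2\eps$. Accounting for the rounding completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to obtain an error of $O(\eps)$. Given $\varphi$, run Algorithm~\ref{alg:gradient} for a simple profile at distance at most $\eps$ from $\varphi$. By Lemma~\ref{lem:alg} and \eqref{eq:Hlip}, the error is at most $5\eps$.

For the last statement, take an integer $D\geq1$ with $e^{-\eps D}\leq\eps$, and let $J=D\lceil1/\eps\rceil$. Let $\tp\leq\varphi$ interpolate $\varphi$ at the multiples of $1/J$, and let $\tilde\Phi$ be its extremal function. We claim that $\tilde\Phi(\eps,x)\geq\varphi(x)-\eps$ for all $x$. For $x\geq1/D$ this holds since $\varphi$ is $D$-Lipschitz there, so that $\tp(x)\geq\varphi(x)-\eps$. For $x\leq1/D$, Lemma~\ref{lem:Phi} gives $H_{\tp}+H'_{\tp}/D\geq\varphi(1/D)$, and hence
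$$\tilde\Phi(\eps,x)\geq H_{\tp}(\eps)\geq(1-e^{-\eps D})\,\varphi(1/D)\geq\varphi(x)-\eps.$$
Apply Lemma~\ref{lem:comparison}, with $F(t,x)=\tilde\Phi(t+\eps,x)$ and $q=V'$, to simple profiles which converge to $\varphi$. As $H_{\tp}$ is concave, this gives $H_\varphi(1)\leq H_{\tp}(1+\eps)+\eps\leq H_{\tp}(1)+2\eps$.

The profiles which are linear between consecutive multiples of $1/J$ form a bounded set of finite dimension, and so they contain a finite $\eps$-net. Run Algorithm~\ref{alg:gradient} for each profile in the net and return the best result. The run for the profile nearest to $\tp$ has error at most $7\eps$.
\end{proof}

\section{Upper Bound on All Algorithms}\label{sec:hard}

We now turn the extremal function into an instance. By Lemma~\ref{lem:Phi}(c), the two partial derivatives of $\Phi$ agree on the line $x=0$. This allows us to let the first few elements taken from $X$ behave exactly like all other elements.

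\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume that $\eps<1$, and let $\delta=\eps/4$. Take a simple profile $\tp$ with $\|\varphi-\tp\|_\infty\leq\delta$. In this proof $\Phi$, $H$ and $r_1$ refer to $\tp$. Let $\sigma=\delta/r_1$, and define
$$\Phi_\sigma(t,x)=\Phi\left(t+\min\{x,\sigma\},~\max\{x-\sigma,0\}\right).$$
Then $\Phi_\sigma(t,x)=H(t+x)$ for $x\leq\sigma$, and $\Phi_\sigma(0,x)\geq\tp(x)-r_1\sigma\geq\varphi(x)-2\delta$.

The function $\Phi_\sigma$ is Lipschitz and retains property (a) of Lemma~\ref{lem:Phi}. For $\partial_t\Phi_\sigma$ this is immediate. The derivative $\partial_x\Phi_\sigma$ equals $H'(t+x)$ for $x<\sigma$, and $\partial_x\Phi(t+\sigma,x-\sigma)$ for $x\geq\sigma$. Both expressions are non-increasing in $t$ and $x$, and they agree at $x=\sigma$ by property (c).

Fix $b$ such that $H(b)\geq1-2\delta$, and an integer $C\geq\max\{u,2(b+1)/\sigma\}$. For a large integer $N$, let $E$ consist of $n=CN$ elements of weight $1$, and let $W=\lceil uN\rceil$. For $X\subseteq E$ of size $N$, define
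\begin{align*}
f^X(S)&=\min\left\{1,~\Phi_\sigma\left(\frac{|S\setminus X|}{N},\frac{|S\cap X|}{N}\right)+\min\left\{\varphi\left(\frac{|S|}{N}\right),2\delta\right\}\right\},\\
f^0(S)&=\min\left\{1,~H\left(\frac{|S|}{N}\right)+\min\left\{\varphi\left(\frac{|S|}{N}\right),2\delta\right\}\right\}.
\end{align*}
Both summands in $f^X$ are monotone and submodular, and truncation at $1$ preserves these properties. For $S\subseteq X$, the value $f^X(S)$ depends only on $|S|$ and is at least $\varphi(|S|/N)$. Thus, $f^X(X)=f^X(E)=1$, and we have a $(\varphi,u)$-instance with witness $X$.

Choose $X$ uniformly at random, and fix a set $S$. If $|S|>(b+1)N$ then $|S\setminus X|\geq bN$, and $f^X(S)=f^0(S)=1$. Otherwise, $|S\cap X|$ is hypergeometric with mean at most $\sigma N/2$. The two values agree unless $|S\cap X|>\sigma N$, so Hoeffding's inequality for sampling without replacement~\cite{Ho63} gives
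$$\Pr\left[f^X(S)\neq f^0(S)\right]\leq e^{-\sigma^2N/2}.$$

Let $c=\sigma^2/(4C)$. Fix the random bits of the algorithm and run it on $f^0$. Its queries and output do not depend on $X$. With probability at least $1-(e^{cn}+1)e^{-\sigma^2N/2}=1-o(1)$, the functions $f^X$ and $f^0$ agree on all of these sets. In that event the run on $f^X$ has the same output, of value at most $H(W/N)+2\delta$. In any event the value is at most $1$.

Averaging over the random bits and using \eqref{eq:Hlip}, we find a set $X$ for which the expected value is at most $H_\varphi(u)+3\delta+o(1)$. This is at most $H_\varphi(u)+\eps$ for large $N$.
\end{proof}

\section{Upper Bound on $\enum$}\label{sec:greedy}

The instance for greedy is based on the last identity in \eqref{eq:simple}. We view $[0,1)$ as a universe in which the point $v$ is fully covered by any $\theta(v)$-fraction of $X$. Additional elements cover this universe from left to right, each slightly faster than an element of $X$ would.

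\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We may assume that $h_\varphi(u)+\eps<1$. Let $\delta=\eps/5$ and $\lambda=1+\delta$, and take a simple profile $\tp$ with $\|\varphi-\tp\|_\infty\leq\delta$. In this proof $h$, $\theta$ and $r_1$ refer to $\tp$. Fix $\xi>0$ such that $r_1\xi\leq\delta$ and $(1-\xi/\theta_1)\lambda>1$.

For a large integer $N$, let $W=\lceil uN\rceil$ and $E=X\cup\{I_1,\ldots,I_W\}$, where $|X|=N$ and $I_i$ is the interval $\left[h(\lambda(i-1)/N),h(\lambda i/N)\right)$. All weights are $1$. Let $I(S)$ be the union of the intervals in $S$, and define
\begin{align*}
g(S)&=1-\int_0^1\mathbf 1[v\notin I(S)]\cdot\max\left\{0,1-\frac{|S\cap X|}{N\theta(v)}\right\}dv,\\
f(S)&=\min\left\{1,~g(S)+\min\{\varphi(|S|/N),\delta\}\right\}.
\end{align*}
For each $v$, the integrand is a product of two non-negative, non-increasing supermodular functions of $S$, and so it has these properties as well. Hence $g$ and $f$ are monotone and submodular. By \eqref{eq:simple}, for $S\subseteq X$ we have $g(S)=\tp(|S|/N)$, and therefore $f(S)\geq\varphi(|S|/N)$. Thus $X$ is a witness, and $f(X)=f(E)=1$.

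Call a set $S$ \emph{poor} if $|S\cap X|\leq\xi N$. For large $N$, every poor set satisfies
\begin{equation}\label{eq:poor}
f(S)\leq g(S\setminus X)+g(S\cap X)+\delta\leq h(\lambda W/N)+2\delta\leq h_\varphi(u)+4\delta+o(1)\leq h_\varphi(u)+\eps<1.
\end{equation}
The third inequality uses the concavity of $h$ and \eqref{eq:hlip}.

Let $S$ be poor with $|S|<W$, let $I_i$ be the first interval missing from $S$, and let $s=\lambda(i-1)/N$. Since $[0,h(s))\subseteq I(S)$, every $e\in X$ satisfies
$$g_S(e)\leq\int_{h(s)}^1\frac{dv}{N\theta(v)}=\frac{h'(s)}{N}.$$
On the other hand, $h'$ decays at rate at most $1/\theta_1$. So, for large $N$,
$$g_S(I_i)\geq\left(1-\frac{\xi}{\theta_1}\right)\cdot\frac{\lambda}{N}\cdot h'\left(s+\frac\lambda N\right)\geq\left(1-\frac{\xi}{\theta_1}\right)\lambda\, e^{-\lambda/(N\theta_1)}\cdot\frac{h'(s)}{N}>\frac{h'(s)}{N}.$$
The term added to $g$ depends only on $|S|$, and by \eqref{eq:poor} the truncation does not affect $S\cup\{I_i\}$. Therefore $f_S(I_i)>f_S(e)$ for all $e\in X$.

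It follows that greedy, started from a poor set, adds only intervals and ends with a poor set. For $c=\xi/(u+2)$, every set of at most $cn$ elements is poor. The theorem now follows from \eqref{eq:poor}.
\end{proof}

We note that for unit weights the bound is tight. Let $f(X)=1$, and let $\varphi_N$ interpolate $\varphi$ at the multiples of $1/N$, where $N=|X|$. A greedy step from $A$ gains at least $(f(Y)-f(A))/|Y|$ for every nonempty $Y\subseteq X$. With $\psi$ and $\tau$ defined by $\varphi_N$, the gain is at least $\psi(f(A))/N$, so $\tau(f(A))$ grows by at least $1/N$ while the value is below $1$. Hence greedy attains $h_{\varphi_N}(u)$, which tends to $h_\varphi(u)$ as $N\to\infty$.

\section{The Gap Between the Bounding Functions}\label{sec:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By \eqref{eq:hlip} and \eqref{eq:Hlip}, it suffices to prove the inequalities of the first part for simple profiles. We use the notation of Section~\ref{sec:functions}.

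\paragraph{The lower bound on $H$.}
Lemma~\ref{lem:Phi} gives $H(t)+xH'(t)\geq\Phi(t,x)\geq\varphi(x)$ for all $x$. Hence $H'\geq\psi(H)$, and so $\tau(H(u))\geq u$. If $k\geq2$, then $\Phi(t,\theta_1)>\varphi(\theta_1)$ for $t>0$. Thus $H'(t)>\psi(H(t))$ whenever $0<H(t)<a_1$, and $\tau(H(u))>u$ for all $u>0$.

\paragraph{The upper bound on $H$.}
As $a(u)<H(u)<1$, there is $s>u$ with $a(s)=H(u)$. Let $z(t)=t\,m(t)/M(t)$. By \eqref{eq:rho},
\begin{equation}\label{eq:tau}
\tau(a(s))=\int_0^s\frac{a'(t)}{\psi(a(t))}\,dt=\int_0^s\frac{z(t)}{1+z(t)}\,dt.
\end{equation}
Define $b(t)=(H(u)-a(t))/M(t)$. Then $b(u)=u$ and $b(s)=0$. Also, $b(t)\leq u$, because $H(u)\leq a(t)+uM(t)$. With $y=1-u/t$, we get $-b'=z\cdot(1-b/t)\geq zy$ on $[u,s]$. Since $\frac1{1+z}+(1+z)y\geq2\sqrt y$, it follows that
$$\frac{z}{1+z}\leq zy+(1-\sqrt y)^2\leq-b'+(1-\sqrt y)^2.$$
Plugging this into \eqref{eq:tau}, and bounding the integrand by $1$ on $[0,u]$, we obtain
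$$\tau(H(u))\leq2u+\int_u^\infty\left(1-\sqrt{1-u/t}\right)^2dt=2u+u\int_0^1\frac{dy}{(1+\sqrt y)^2}=(1+\ln4)\,u.$$

\paragraph{Profiles with two slopes.}
Consider the profile determined by $0<\theta_1<\theta_2\leq1$ and $T_1=T$. Direct integration gives $1-a_1=\theta_2(\theta_2+T)m(T)$ and $1-H(T)=\theta_2^2m(T)$. Fix $\theta_2$ and $T$, and let $\theta_1\to0$. For $t<T$ we have $M(t)/m(t)\leq\theta_1+\theta_2e^{-(T-t)/\theta_1}\to0$. Identity \eqref{eq:tau}, which holds for every $s$, then shows that $\tau(a_1)$ tends to $T$ from below. As $\psi(v)=(1-v)/\theta_2$ for $v\geq a_1$, we conclude that
$$\tau(H(T))\to T+\theta_2\ln\left(1+\frac{T}{\theta_2}\right)\qquad\text{and}\qquad\frac{1-h_\varphi(T)}{1-H(T)}\to1+\frac{T}{\theta_2}.$$
For $\theta_2=1$ and $T\to0$, the first limit is $(2-o(1))T$, which completes the first part. For $T=1$ and $\theta_2\to0$, the second limit is unbounded, which completes the second part.

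\paragraph{Power laws.}
Let $\varphi(x)=x^\alpha$. For $0<v\leq1-\alpha$ we have $\psi(v)=\alpha\left(v/(1-\alpha)\right)^{1-1/\alpha}$, and integration gives the formula for $h_\varphi$.

To find $H_\varphi$, let $\beta=2-\alpha$ and $\gamma=\alpha/\beta^2<1$. Define $m(t)=\alpha(1-\alpha)\beta^{-\alpha}t^{-\beta}$ for $0<t\leq\beta$, and $m(t)=m(\beta)e^{\beta-t}$ for $t\geq\beta$. For $t\leq\beta$ and $0<x\leq1$, a calculation gives
$$M(t)=\alpha\beta^{-\alpha}t^{\alpha-1}-\gamma,\qquad M(\beta x)+\beta x\,m(\beta x)=\alpha x^{\alpha-1}-\gamma,\qquad\int_0^\infty s\,m(s)\,ds=1-\gamma.$$
Let $\varphi_k$ be the simple profile determined by $\theta_j=j/k$ for $j\in[k]$ and $T_j=\beta j/k$ for $j\in[k-1]$. Let $m_k$ be its kernel multiplied by the constant $Z_k$ for which $m_k(\beta)=m(\beta)$. The decay rate of $m_k$ is $1$ beyond $\beta$. At $t<\beta$ it is at most $\beta/t$, and it tends to $\beta/t$. Hence $m_k\leq m$, and $m_k\to m$ locally uniformly on $(0,\infty)$.

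By dominated convergence, $Z_k\to1-\gamma$ and $Z_kH_{\varphi_k}(u)\to\int_0^uM(t)\,dt=\beta^{-\alpha}u^\alpha-\gamma u$. Similarly, \eqref{eq:Phi} and Lemma~\ref{lem:Phi}(b) give, for $0<x\leq1$,
$$Z_k\varphi_k(x)\to1-\gamma-\int_x^1(\alpha z^{\alpha-1}-\gamma)\,dz=x^\alpha-\gamma x.$$
The convergence is uniform on $[0,1]$, as the functions are monotone and the limit is continuous. Thus $\varphi(x)\leq Z_k\varphi_k(x)+\gamma x+o(1)$ and $\varphi_k(x)\leq\varphi(x)/Z_k+o(1)$. Applying Corollary~\ref{cor:mono} to both inequalities and letting $k\to\infty$, we get $\beta^{-\alpha}u^\alpha-\gamma u\leq H_\varphi(u)\leq\beta^{-\alpha}u^\alpha$.
\end{proof}

We conclude with the example from the introduction, in which $\theta_1=\frac14$, $\theta_2=1$, $r_1=\frac83$ and $r_2=\frac49$. Using \eqref{eq:rho} at $T=T_1$ and at $0$, we have
$$r_2=(1+T)\,m(T)\qquad\text{and}\qquad r_1=\left(1+\frac{e^{4T}-1}{4}\right)m(T).$$
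Therefore $e^{4T}=21+24T$. The unique positive root of this equation lies in $(0.944,0.945)$, and so
$$H_\varphi(1)=1-\frac49\cdot\frac{e^{T-1}}{1+T}\in(0.783,0.784),\qquad\text{while}\qquad h_\varphi(1)=1-\frac49\cdot\frac{6^{1/4}}{e}\in(0.744,0.745).$$

\appendix
\section{Proof of Lemma~\ref{lem:comparison}}\label{sec:app}

Let $\Delta=F-\Phi+\eta$, $d(t)=\Delta(t,0)$ and $g=V'-q$. By Lemma~\ref{lem:Phi}(b), $\Delta(0,x)\geq0$ for all $x$. Our goal is to show that $d(u)\geq\int_0^B\omega(t)g(t)\,dt$. For $i\in[k-1]$, define
$$\beta_i(t)=\left(\frac1{\theta_i}-\frac1{\theta_{i+1}}\right)\cdot\frac{t}{T_i}\cdot\mathbf 1[t<T_i].$$
We begin with a differential inequality for $d$.

\begin{lemma}\label{lem:aux}
For every $j\in[k]$ and $t\in[T_{j-1},T_j)\cap[0,B]$,
$$d'(t)+\frac{d(t)}{\theta_j}\geq g(t)+\sum_{i=1}^{k-1}\beta_i(t)\,d(T_i).$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Phi}(c) and the assumption on $q$,
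\begin{equation}\label{eq:first}
\theta_jd'(t)+d(t)=\theta_jg(t)+V(t)+\theta_jq(t)-\Phi(t,\theta_j)+\eta\geq\theta_jg(t)+\Delta(t,\theta_j).
\end{equation}
Let $\delta_i=\Delta(T_i,\theta_i)/(T_i\theta_i)$ for $i\in[k-1]$, and $\delta_k=0$. For every $i\in[k]$ and $0\leq s\leq\min\{T_i,B\}$,
\begin{equation}\label{eq:second}
\Delta(s,\theta_i)\geq s\,\theta_i\,\delta_i.
\end{equation}
Indeed, $\Delta(0,\theta_i)\geq0$, and by Lemma~\ref{lem:Phi}(d) the function $\Delta(\cdot,\theta_i)$ is concave on $[0,T_i]$ if $i<k$, and non-decreasing if $i=k$.

For $i<k$, Lemma~\ref{lem:Phi}(c) shows that $\Delta(T_i,\cdot)$ is concave on $[0,\theta_{i+1}]$. Hence,
$$\Delta(T_i,\theta_i)\geq\left(1-\frac{\theta_i}{\theta_{i+1}}\right)d(T_i)+\frac{\theta_i}{\theta_{i+1}}\Delta(T_i,\theta_{i+1}).$$
Bounding the last term by \eqref{eq:second} and dividing by $T_i\theta_i$, we get
$$\delta_i\geq\left(\frac1{\theta_i}-\frac1{\theta_{i+1}}\right)\frac{d(T_i)}{T_i}+\delta_{i+1}.$$
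Summing over $i=j,\ldots,k-1$ gives $t\delta_j\geq\sum_i\beta_i(t)d(T_i)$. The lemma follows by combining this with \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Define $\Lambda(s,t)=\frac{m(s)}{m(t)}\cdot\mathbf 1[t\leq s]$ and $p_i(s)=\int_0^B\Lambda(s,t)\beta_i(t)\,dt\geq0$. Apart from the points $T_j$, the left-hand side in Lemma~\ref{lem:aux} equals $m\cdot(d/m)'$. Integrating and using $d(0)\geq0$, we obtain for every $s\in[0,B]$,
\begin{equation}\label{eq:system}
d(s)\geq\int_0^B\Lambda(s,t)g(t)\,dt+\sum_{i=1}^{k-1}p_i(s)\,d(T_i).
\end{equation}
On $(T_{j-1},T_j)$ we have $\sum_i\beta_i\leq1/\theta_j=-m'/m$. Therefore,
$$\sum_{i=1}^{k-1}p_i(s)\leq m(s)\int_0^s\frac{-m'(t)}{m(t)^2}\,dt=1-\frac{m(s)}{m(0)}<1.$$
The matrix $\Pi=(p_i(T_\ell))_{\ell,i\in[k-1]}$ is thus non-negative, with row sums smaller than $1$. So $Q=(I-\Pi)^{-1}=\sum_{r\geq0}\Pi^r$ exists and is non-negative. Multiplying the inequalities \eqref{eq:system} for $s=T_1,\ldots,T_{k-1}$ by $Q$ gives
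$$d(T_i)\geq\sum_{\ell=1}^{k-1}Q_{i\ell}\int_0^B\Lambda(T_\ell,t)g(t)\,dt.$$
Substituting these bounds into \eqref{eq:system} with $s=u$, we conclude that $d(u)\geq\int_0^B\omega(t)g(t)\,dt$, where
$$\omega(t)=\Lambda(u,t)+\sum_{i,\ell\in[k-1]}p_i(u)\,Q_{i\ell}\,\Lambda(T_\ell,t).$$
This function is non-negative, bounded, piecewise exponential and positive on $[0,u]$. It does not depend on $F$, $q$ or $\eta$, as required.
\end{proof}
\end{document}
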